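# Sharp Stability and Generalization Rates for Noise-Injected Adversarial Training without Convexity or Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

Xing, Song and Cheng (2021) proposed to stabilize adversarial training by evaluating every gradient at a randomly perturbed copy of the weights. They analyzed the method for linear models and a special two-layer network, and left deep networks open. We determine its worst-case behavior over all Lipschitz losses and all attacks, up to logarithmic factors. With $n$ samples, $T$ iterations, noise level $\sigma$ per weight and path length $D$, the uniform argument stability is of order $D\min\{1,D\sqrt T/(\sigma n)\}$. The robust generalization gap of the noise-free output follows the same rate, except that $T$ is replaced by $\min\{T,n\}$. The algorithm therefore keeps generalizing after its uniform stability is lost. The upper bounds involve no convexity, smoothness, dimension or attack error, and with weight decay the generalization bound is uniform in time. They give width-free guarantees for adversarial training of deep ReLU networks.

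## 1 Introduction

Adversarial training (Madry et al., 2018) is the standard way to obtain robust models, but it overfits. The robust test error often rises while the robust training error is still falling (Rice et al., 2020). Algorithmic stability (Bousquet and Elisseeff, 2002; Hardt et al., 2016) is a natural tool for studying this, because it describes the training algorithm and not only the model class.

Xing et al. (2021) traced the instability of adversarial training to the non-smoothness of the adversarial loss. Their remedy is to add fresh noise to the weights and the data, compute the attack and the gradient at the noisy point, and apply that gradient to the clean weights. Their analysis shows that the noisy point usually avoids the set where the loss is not smooth. This requires an explicit description of that set, together with convexity or closeness to a linear model. The resulting bound also contains an attack-error term that does not decrease with the sample size. The method worked in their experiments on deep networks, and they asked for a theory that covers this case.

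There are two obstacles. Without convexity, nearby trajectories can separate exponentially fast, even for a smooth loss. Also, the noise is absent from the output, so the information-theoretic bounds for noisy algorithms do not describe the model that is returned.

This paper overcomes both obstacles. Our contributions are:

- We prove that the noise-free output has robust generalization gap $O(LD(1+r/\sigma)/\sqrt n)$ for every $L$-Lipschitz loss and every attack, where $r$ bounds the distance from initialization (Theorem 2). The number of parameters does not appear. The number of iterations enters only through the path length $D$, and weight decay removes this dependence as well. This is our main upper bound.

- We prove a polynomial bound on uniform argument stability (Theorem 1) and lower bounds that match both results up to logarithms (Theorem 3). Stability gives the correct generalization rate for $T\le n$ and overestimates it afterwards.

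- We show that smoothing cannot explain the benefit of the noise. On a loss as smooth as the noise would make it, noiseless training can overfit within a polylogarithmic number of steps (Section 3.3).

- We give a high-probability bound that is computed from the observed trajectory (Theorem 5), and width-free bounds for deep ReLU networks that use no linearization (Theorem 6).

## 2 Related Works

**Stability of adversarial training** The convex bounds of Xing et al. (2021) build on Bassily et al. (2020). For smooth nonconvex clean losses and learning rates $O(1/t)$, Xiao et al. (2022) obtain a bound with a term that is proportional to the attack strength and does not vanish as $n\to\infty$. Xiao et al. (2024) remove that term for weakly convex losses, using a Moreau envelope algorithm. Their rate is $T^q/n$ for learning rates $O(1/t)$, which is exponential in the sum of the learning rates. Zhang et al. (2024) treat wide two-layer networks with smooth activations. None of these results covers deep ReLU networks. The PAC-Bayes bound of Xiao et al. (2023) does, but it grows with the width.

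**Noisy training and derandomization** Generalization bounds without convexity are known for Langevin dynamics (Mou et al., 2018; Pensia et al., 2018), including time-uniform ones (Harel et al., 2025). They concern an output that contains the noise. Passing to a noise-free output normally costs a term that measures the sensitivity of the loss to perturbation (Nagarajan and Kolter, 2019; Neu et al., 2021; Lemire Paquin et al., 2026). For a general Lipschitz loss with $p$ parameters, that term can be of order $L\sigma\sqrt p$. Our bounds contain no such term.

**Techniques** Theorem 1 adapts the composition argument from differential privacy. Theorem 2 needs a different argument, which combines three known tools. The first is symmetrization over the outputs reachable from a double sample (Steinke and Zakynthinou, 2020; Sachs et al., 2023). The second is the simulation of a noisy channel by an index into a random list (Harsha et al., 2010; Li and El Gamal, 2018). The third is the majorizing measure theorem (Talagrand, 1987). Information bounds and chaining were combined in another way by Asadi et al. (2018). Our lower bound steers training towards a sample-dependent bad point, as in Amir et al. (2021). It uses a separated family of such points, as in Feldman (2016), and encodes by expanders, as in Spielman (1996).

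## 3 Stability of noise-injected adversarial training

Section 3.1 fixes the setting, Section 3.2 states the rates, and Section 3.3 discusses what they say about attack error and smoothness. All proofs are in Appendix A.

### 3.1 Notations

We write $\|\cdot\|$ for the Euclidean norm and $c,C$ for positive absolute constants. All functions are assumed measurable.

**Adversarial training** For an example $z=(x,y)$, a model $f_\theta$ with $\theta\in\mathbb R^p$ and a loss $l$, the adversarial loss is

$$h(\theta,z)=\sup_{x'\in\mathcal U(x)} l(f_\theta(x'),y).$$

The perturbation set $\mathcal U(x)$ is arbitrary, for instance an $\mathcal L_2$ or $\mathcal L_\infty$ ball. Given an i.i.d. sample $S=(z_1,\dots,z_n)$ with $n\ge2$, let

$$R(\theta)=\mathbb E\,h(\theta,z),\qquad R_S(\theta)=\frac1n\sum_{i=1}^n h(\theta,z_i),\qquad \mathcal E_{gen}(\theta)=R(\theta)-R_S(\theta).$$

The initialization $\theta^{(0)}$ is fixed and $h(\theta^{(0)},z)$ is integrable, so $\mathbb E\,\mathcal E_{gen}(\theta^{(0)})=0$. Let $\Theta$ be the ball of radius $r$ around $\theta^{(0)}$, and let $\Pi$ be the projection onto it.

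We write $g(w,z,\omega)$ for the gradient that the algorithm computes at weights $w$ from example $z$ and a random seed $\omega$. This one map includes the data noise, the attack (exact or numerical) and backpropagation.

---

**Algorithm 1** Noise-injected adversarial training (Xing et al., 2021), with mini-batches and optional weight decay

**Input:** sample $S$, learning rates $\eta_t\ge0$, noise level $\sigma$, batch size $b\le n$, weight decay $\lambda\ge0$ with $\eta_t\lambda\le1$.

**for** $t=1,\dots,T$ **do**

1. Set $w_t=\theta^{(t-1)}+\sigma Z_t$ with a fresh $Z_t\sim N(0,I_p)$.
2. Compute $g_{t,k}=g(w_t,z_{i_{t,k}},\omega_{t,k})$ for $k=1,\dots,b$, and their average $g_t$.
3. Set $\theta^{(t)}=\Pi\big(\theta^{(t-1)}-\eta_t\lambda(\theta^{(t-1)}-\theta^{(0)})-\eta_tg_t\big)$.

**Output:** $\theta^{(T)}$.

---

The collection $\Omega$ of all indices $i_{t,k}$ and seeds $\omega_{t,k}$ is independent of $S$. Each index appears $b/n$ times per batch in expectation. This covers full-batch gradient descent (GD), sampling with replacement (SGD) and random reshuffling.

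**Assumption 1.** *For every $z$, the function $h(\cdot,z)$ is $L$-Lipschitz on $\Theta$. There is a function $\bar G$ with $\|g(w,z,\omega)\|\le\bar G(w)$ for all arguments and $\mathbb E\,\bar G(\theta+\sigma Z)^4\le G^4$ for all $\theta\in\Theta$, where $Z\sim N(0,I_p)$.*

The path length, and its version with weight decay, are

$$D=G\sum_{t=1}^T\eta_t,\qquad D_\lambda=\min\{D,\,G/\lambda\}.$$

If $\|g\|\le G$ everywhere, as with a globally Lipschitz loss or clipped gradients, the iterates stay within distance $D_\lambda$ of $\theta^{(0)}$. The choice $r=D_\lambda$ then covers training without projection.

**Uniform argument stability (UAS)** For samples $S_1\sim S_2$ that differ in one example, let $\theta_1^{(T)}$ and $\theta_2^{(T)}$ be the outputs. Define

$$\mathrm{UAS}=\sup_{S_1\sim S_2}\ \inf\ \mathbb E\|\theta_1^{(T)}-\theta_2^{(T)}\|,$$

where the infimum is over all couplings of the two runs. Xing et al. (2021) use the coupling in which both runs share their noise. Any coupling suffices for the usual implication $|\mathbb E\,\mathcal E_{gen}(\theta^{(T)})|\le L\cdot\mathrm{UAS}$ (Hardt et al., 2016), and a lower bound on UAS applies to every coupling.

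### 3.2 Upper and lower bound

The first result shows that the noise prevents exponential growth of the instability.

**Theorem 1.** *Under Assumption 1, for $\sigma>0$,*

$$\mathrm{UAS}\le\frac{2D}{n}\Big(1+\frac{r\sqrt T}{\sigma}\Big).$$

The factor $\sqrt T$ arises because every noisy point $w_t$ reveals more about the sample. We will see that this factor is necessary for stability. The generalization gap pays it only up to $T=n$.

**Theorem 2.** *Under Assumption 1, for $\sigma>0$ and every $T$,*

$$\mathbb E\,\big|\mathcal E_{gen}(\theta^{(T)})-\mathcal E_{gen}(\theta^{(0)})\big|\le C\,\frac{LD_\lambda}{\sqrt n}\Big(1+\frac r\sigma\Big).$$

When $\lambda>0$ we have $D_\lambda\le G/\lambda$. Weight noise and weight decay together thus keep the expected robust gap at $O(n^{-1/2})$ however long the training lasts.

The next theorem shows that both bounds are tight up to logarithms.

**Theorem 3.** *Let $\Lambda=\log(nT)$, $n\ge C$ and $T\ge C\Lambda$. Let $G>0$, $\eta_t\equiv\eta>0$, $\lambda=0$, $r\ge D$ and $0\le\sigma\le D/(C\Lambda^2)$. There exist a data distribution and a loss with the following properties. The loss has $p\le Cn^2\log n$ parameters, does not depend on $x$, is $G$-Lipschitz in $\theta$, and has a $(C\Lambda^2G/D)$-Lipschitz gradient. When $g$ is its exact gradient:*

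*(a) For GD, and for SGD with $bT\ge Cn\Lambda$,*

$$\mathbb E\,\mathcal E_{gen}(\theta^{(T)})\ge\frac{cGD}{\Lambda^2}\min\Big\{1,\ \frac{D\sqrt{\min\{T,n\}}}{\sigma n\Lambda^3}\Big\}.$$

*(b) For GD,*

$$\mathrm{UAS}\ge\frac{cD}{\Lambda^2}\min\Big\{1,\ \frac{D\sqrt T}{\sigma n\Lambda^3}\Big\}.$$

*For $\sigma=0$ the minima are read as $1$.*

In the construction, the first layer of parameters amplifies the signs of many sample means. The other layers compute an error-correcting encoding of these signs. Distinct sign patterns then end far apart, so a Lipschitz loss can reward each pattern on the examples that agree with it.

The three theorems and the trivial bound $\mathrm{UAS}\le2D$ give the rates stated in the abstract.

**Corollary 1.** *In the regime of Theorem 3, take the worst case over all dimensions, data distributions, attacks and clean losses that are $G$-Lipschitz in $\theta$. Up to powers of $\log(nT)$,*

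$$\mathbb E\,\mathcal E_{gen}(\theta^{(T)})\asymp GD\min\Big\{1,\frac D\sigma\cdot\frac{\sqrt{\min\{T,n\}}}{n}\Big\}\qquad\text{for GD and for SGD as in (a)},$$

$$\mathrm{UAS}\asymp D\min\Big\{1,\frac D\sigma\cdot\frac{\sqrt T}{n}\Big\}\qquad\text{for GD}.$$

For example, let $T=n^2$ and $\sigma=D/(C\Lambda^2)$. Up to logarithms, changing one example can move the output by the entire path length, while the generalization gap is only $GD/\sqrt n$.

### 3.3 The role of attack error and smoothness

**Attack error** Theorems 1 and 2 hold for every map $g$ that satisfies Assumption 1. The accuracy of the attack, its norm and its strength therefore enter only through $L$ and $G$. A poor attack may leave $R_S(\theta^{(T)})$ large, but it cannot create a gap that persists as $n\to\infty$ with the other parameters fixed.

The loss in Theorem 3 ignores $x$, so that theorem also applies to natural training. Under noise injection, adversarial and natural training thus have the same worst-case rates.

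**Smoothness** Averaging a $G$-Lipschitz loss over Gaussian noise of level $\sigma$ makes its gradient $(G/\sigma)$-Lipschitz (Duchi et al., 2012). One might expect this to be the reason the noise helps.

Take $\beta=C\Lambda^2G/D$ and let $T$ be polylogarithmic in $n$, large enough that $\eta\le1/\beta$. Theorem 3 with $\sigma=0$ gives a loss with $\beta$-Lipschitz gradient on which noiseless GD has gap at least $cGD/\Lambda^2$. Noise of level $\sigma=G/\beta$ guarantees only the smoothness that this loss already has. By Theorem 2, it nevertheless reduces the gap to $O(GD\Lambda^2/\sqrt n)$. Beyond convex problems, the benefit of the noise needs another explanation.

## 4 Generalization after stability is lost

### 4.1 Source of the improvement

A single noisy point carries about $K=r^2/\sigma^2$ nats of information about the sample. The whole trajectory may carry $TK$ nats, and adding these up gives a bound of order $\sqrt{TK/n}$. The following theorem avoids the sum, and it does not require Gaussian noise.

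**Theorem 4.** *Let $h(\cdot,z)$ be $L$-Lipschitz on $\Theta$ for all $z$. Suppose that, given $S,\Omega,w_1,\dots,w_{t-1}$, the point $w_t$ has some conditional law $Q_t$. Let $P_t$ be nonrandom distributions, and put $K_t=\mathbb E\,\mathrm{KL}(Q_t\|P_t)$. Define $g_{t,k}$ and $g_t$ as in Algorithm 1, and assume $\mathbb E\|g_{t,k}\|^4\le G^4$. Let*

$$\widehat\theta=\theta^{(0)}-\sum_{t=1}^Tc_tg_t\in\Theta,$$

*where each $c_t$ is any function of $(S,\Omega,w_1,\dots,w_T)$ with $|c_t|\le a_t$ for a constant $a_t$. Then*

$$\mathbb E\,\big|\mathcal E_{gen}(\widehat\theta)-\mathcal E_{gen}(\theta^{(0)})\big|\le C\,\frac{LG}{\sqrt n}\sum_{t=1}^Ta_t\sqrt{1+K_t}.$$

The idea is as follows. We may generate $w_t$ by choosing among roughly $e^{O(K_t)}$ candidates drawn before the data are seen. Given a double sample, each $g_{t,k}$ then lies in a short list of vectors, which has Gaussian width $O(G\sqrt{1+K_t})$. The output lies in a weighted Minkowski sum of these lists. Cardinalities multiply under such a sum, but Gaussian widths add with the weights $a_t$. The majorizing measure theorem then bounds the gap of every Lipschitz loss by the width.

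**Remark 1.** *Theorem 4 covers momentum, iterate averaging and data-dependent early stopping. It also uses no relation between $h$ and $g$. One may train with cross-entropy and take $h$ to be the adversarial ramp loss, which bounds the robust classification error.*

**Remark 2.** *In Algorithm 1, let $\Sigma_t$ be the covariance of $\theta^{(t-1)}$. The choice $P_t=N(\mathbb E\theta^{(t-1)},\sigma^2I+\Sigma_t)$ gives $K_t=\frac12\log\det(I+\Sigma_t/\sigma^2)$. Thus $r/\sigma$ in Theorem 2 can be replaced by $\max_t\sqrt{K_t}$, which measures only the variation of the iterates between runs.*

### 4.2 A bound computed during training

The same idea gives a high-probability bound in terms of the gradients and distances that actually occur.

**Theorem 5.** *Let $h(\cdot,z)$ be $L$-Lipschitz on $\Theta$ for all $z$, and let $\delta\in(0,1/2)$. Run Algorithm 1 indefinitely with $\sigma>0$ and learning rates that may depend on the sample and the past. Define*

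$$B_T=\sum_{t=1}^T\eta_t\Big(\frac1b\sum_{k=1}^b\|g_{t,k}\|\Big)\Big(\frac{\|\theta^{(t-1)}-\theta^{(0)}\|}{\sigma}+\sqrt{\log\frac{nT}{\delta}}\Big).$$

*With probability at least $1-\delta$, for all $T$ simultaneously,*

$$\big|\mathcal E_{gen}(\theta^{(T)})-\mathcal E_{gen}(\theta^{(0)})\big|\le C\,\frac{L\,(B_T+r/n)}{\sqrt n}.$$

## 5 Exploration in Neural Networks

Consider a network of depth $H$ with weights $\theta=(W_1,\dots,W_H)$, where every matrix has at most $m$ rows and $m$ columns:

$$f_\theta(x)=W_H\,\phi\Big(\tfrac{W_{H-1}}{\sqrt m}\cdots\phi\big(\tfrac{W_1}{\sqrt m}x\big)\Big).$$

The activation $\phi$ is $1$-Lipschitz with $\phi(0)=0$, as ReLU is. Backpropagation may use any value in $[-1,1]$ for $\phi'$. The loss $l$ is $1$-Lipschitz in the output of the network. All inputs, after data noise and attack, lie in the unit ball.

**Theorem 6.** *Suppose $\|W_\ell^{(0)}\|_{op}\le3\sqrt m$ for all $\ell$, $r\le\sqrt m$ and $0<\sigma\le1$. Let $\tau=\sum_t\eta_t$. For every attack, Algorithm 1 satisfies*

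$$\mathrm{UAS}\le\frac{\sqrt H\,8^H\,\tau}{n}\Big(1+\frac{r\sqrt T}{\sigma}\Big),$$

$$\mathbb E\,\big|\mathcal E_{gen}(\theta^{(T)})-\mathcal E_{gen}(\theta^{(0)})\big|\le\frac{CH\,32^H\min\{\tau,1/\lambda\}}{\sqrt n}\Big(1+\frac r\sigma\Big).$$

Standard Gaussian initialization meets the condition with probability at least $1-He^{-m/2}$. A constant $\sigma$ then means that the noise is a fixed fraction of the scale of the weights, as in the parametric noise injection of He et al. (2019).

The bounds contain neither the width nor the input dimension. All layers are trained, and no minimum width or closeness to a kernel model is needed.

## 6 Conclusion

We have determined the stability and the generalization gap of noise-injected adversarial training on Lipschitz losses, up to logarithmic factors. The noise limits the information available to each gradient. Because the output is a weighted sum of gradients, its generalization depends on the information per step and not on the total.

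Three limitations remain. First, the results bound the gap and not the robust training loss, which must be evaluated separately and may suffer when $\sigma$ is large. Second, the lower bound uses a constructed loss and an inactive projection, so particular architectures, or the regime $r\ll D$, may allow better rates. Third, the argument does not cover coordinate-wise adaptive optimizers, batch normalization, or attacks that carry state between iterations.

## A Proofs

### A.1 Uniform stability

*Proof of Theorem 1.* Condition on $\Omega$, which the two runs share. Let $m_t$ be the number of times the differing index occurs in batch $t$. For each of the two samples, the iterates are now deterministic functions of $w=(w_1,\dots,w_T)$.

If both runs receive the same $w$, their gradients agree on all common examples. Weight decay and projection are nonexpansive, so for all $t\le T$,

$$\|\theta_1^{(t)}(w)-\theta_2^{(t)}(w)\|\le\Delta(w):=\frac2b\sum_{s=1}^T\eta_sm_s\bar G(w_s).$$

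Let $\mathbb P_1,\mathbb P_2$ be the laws of $w$ in the two runs. Assumption 1 and Minkowski's inequality give

$$(\mathbb E_1\Delta^2)^{1/2}\le\bar\Delta:=\frac{2G}b\sum_s\eta_sm_s.$$

By the chain rule for divergence,

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_2)=\sum_{t=1}^T\frac{\mathbb E_1\|\theta_1^{(t-1)}(w)-\theta_2^{(t-1)}(w)\|^2}{2\sigma^2}\le\frac{T\bar\Delta^2}{2\sigma^2}.$$

By Pinsker's inequality, there is a coupling in which the two sequences $w$ differ with probability at most $\sqrt T\bar\Delta/(2\sigma)$. The outputs are within $\Delta(w)$ of each other when the sequences agree, and within $2r$ otherwise. Their expected distance is therefore at most $\bar\Delta(1+r\sqrt T/\sigma)$. Averaging over $\Omega$ gives $\mathbb E\bar\Delta=2D/n$, which finishes the proof. $\square$

### A.2 Generalization in expectation

The first lemma is a simple form of the channel simulation results of Harsha et al. (2010) and Li and El Gamal (2018).

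**Lemma 1.** *Let $Q$ have density $f$ with respect to $P$, and let $Y_1,Y_2,\dots$ be i.i.d. from $P$. Using independent extra randomness, one can choose an index $N$ such that $Y_N\sim Q$ and*

$$\mathbb E\frac{N}{(1+f(Y_N))^2}\le1,\qquad \mathbb E\log N\le2\,\mathrm{KL}(Q\|P)+2\log2.$$

*Proof.* The function $F(s)=P(f>s)$ is a probability density on $(0,\infty)$. Draw a level $\xi$ from it, and let $N$ be the first $j$ with $f(Y_j)>\xi$. The pair $(\xi,Y_N)$ has density $1\{s<f(w)\}$ with respect to $ds\otimes P(dw)$, so $Y_N\sim Q$.

Since $\mathbb E[N\mid\xi]=1/F(\xi)$ and $\xi<f(Y_N)$,

$$\mathbb E\frac N{(1+f(Y_N))^2}\le\mathbb E\frac N{(1+\xi)^2}\le\int_0^\infty\frac{ds}{(1+s)^2}=1.$$

Jensen's inequality now gives $\mathbb E\log N\le2\,\mathbb E_Q\log(1+f)$. Finally, $\mathbb E_Q\log(1+f)=\mathrm{KL}(Q\|P)+\mathbb E_Q\log(1+1/f)$. The last term is at most $\log2$, because $\mathbb E_Q(1/f)\le1$. $\square$

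For a bounded set $V\subset\mathbb R^p$ containing $0$, put $\mathrm{width}(V)=\mathbb E\sup_{v\in V}\langle v,Z\rangle$ and $\mathrm{rad}(V)=\sup_{v\in V}\|v\|$. We quote the following consequence of the majorizing measure theorem (Talagrand, 1987; see Vershynin, 2018, Theorems 8.5.5 and 8.6.1).

**Lemma 2.** *Let $(X(v))_{v\in\mathbb R^p}$ be a continuous process with $X(0)=0$ and $\mathbb Ee^{u(X(v)-X(v'))}\le e^{u^2\kappa^2\|v-v'\|^2/2}$ for all $u,v,v'$. Then for every such $V$ and all $u\ge0$,*

$$\mathbb P\Big(\sup_{v\in V}|X(v)|>C\kappa\big(\mathrm{width}(V)+u\,\mathrm{rad}(V)\big)\Big)\le2e^{-u^2}.$$

*Proof of Theorem 4.* We may assume $G>0$, $K_t<\infty$ and $a_t>0$ for all $t$.

**Step 1: generating the run from lists.** Draw the following objects independently:

- $2n$ i.i.d. examples $z_{i,\pm}$;
- uniform signs $U_1,\dots,U_n$;
- the indices and seeds $\Omega$;
- for each $t$, an i.i.d. list $Y_{t,1},Y_{t,2},\dots$ from $P_t$.

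Put $S=(z_{i,U_i})_i$ and $S'=(z_{i,-U_i})_i$. At step $t$, the law $Q_t$ is determined by variables independent of list $t$. Apply Lemma 1 conditionally on them, and set $w_t=Y_{t,N_t}$. Then $(S,\Omega,w_1,\dots,w_T)$ has the required law and is independent of $S'$. Moreover,

$$\mathbb E(1+\log N_t)\le3(1+K_t).\tag{1}$$

Let $\mathcal G$ be the $\sigma$-field generated by the $2n$ examples, $\Omega$ and all the lists. The signs $U_i$ are independent of $\mathcal G$.

**Step 2: symmetrization.** Put $\bar h(v,z)=h(\Pi(\theta^{(0)}+v),z)-h(\theta^{(0)},z)$ and

$$X(v)=\frac1n\sum_{i=1}^nU_i\big[\bar h(v,z_{i,-})-\bar h(v,z_{i,+})\big].$$

This is the average of $\bar h(v,\cdot)$ over $S'$ minus its average over $S$. Given $\mathcal G$, Hoeffding's lemma shows that $X$ satisfies the hypothesis of Lemma 2 with $\kappa=2L/\sqrt n$. Since $S'$ is independent of $(S,\widehat\theta)$, Jensen's inequality gives

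$$\mathbb E\,\big|\mathcal E_{gen}(\widehat\theta)-\mathcal E_{gen}(\theta^{(0)})\big|\le\mathbb E\,\big|X(\widehat\theta-\theta^{(0)})\big|.\tag{2}$$

**Step 3: a set of bounded width.** For $q=(t,k)$, $j\ge1$ and $u\in\{\pm1\}$, let $e_{q,j,u}$ be the vector $g(Y_{t,j},z_{i_q,u},\omega_q)$ divided by its norm, or $0$ if that vector vanishes. Define the $\mathcal G$-measurable sets

$$A_q=\Big\{\pm\frac{e_{q,j,u}}{\sqrt{1+\log j}}:\ j\ge1,\ u=\pm1\Big\}.$$

Let $H_q=\sup_{\alpha\in A_q}\langle\alpha,Z\rangle\ge0$ for an independent standard Gaussian $Z$. For $s\ge2$, a union bound gives

$$\mathbb P_Z(H_q>s)\le4e^{-s^2/2}\sum_{j\ge1}j^{-s^2/2}\le7e^{-s^2/2}.$$

Hence $\mathbb E_ZH_q^4\le C$.

Put $\Gamma=G\sum_ta_t\sqrt{1+K_t}$ and $\pi_q=Ga_t\sqrt{1+K_t}/(b\Gamma)$, so that $\sum_q\pi_q=1$. Define

$$V=\Big\{\sum_q\pi_qs_q\alpha_q:\ \alpha_q\in A_q,\ s_q\ge0,\ \sum_q\pi_qs_q^{4/3}\le1\Big\}.$$

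This set is $\mathcal G$-measurable, contains $0$ and has $\mathrm{rad}(V)\le1$. By Hölder's and Jensen's inequalities,

$$\mathrm{width}(V)\le\mathbb E_Z\Big(\sum_q\pi_qH_q^4\Big)^{1/4}\le C.$$

For integers $m\ge0$, let $X_m^*=\sup_{v\in2^m\Gamma V}|X(v)|$. Applying Lemma 2 given $\mathcal G$ and integrating the tail yields

$$\big(\mathbb E(X_m^*)^8\big)^{1/8}\le C\kappa\,2^m\Gamma.\tag{3}$$

**Step 4: locating the output.** We have $g_q=\|g_q\|\,e_{q,N_t,U_{i_q}}$. Therefore $\widehat\theta-\theta^{(0)}=\Gamma\sum_q\pi_qs_q\alpha_q$ for some $\alpha_q\in A_q$, where

$$s_q=\frac{|c_t|}{a_t}\cdot\frac{\|g_q\|}{G}\cdot\sqrt{\frac{1+\log N_t}{1+K_t}}.$$

By Hölder's inequality and (1),

$$\mathbb Es_q^{4/3}\le\Big(\frac{\mathbb E\|g_q\|^4}{G^4}\Big)^{1/3}\Big(\frac{\mathbb E(1+\log N_t)}{1+K_t}\Big)^{2/3}\le3^{2/3}.$$

Let $M$ be the least integer $m\ge0$ with $\sum_q\pi_qs_q^{4/3}\le2^{4m/3}$. Then $\widehat\theta-\theta^{(0)}\in2^M\Gamma V$, and Markov's inequality gives $\mathbb P(M=m)\le C2^{-4m/3}$. By Hölder's inequality and (3),

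$$\mathbb E\,\big|X(\widehat\theta-\theta^{(0)})\big|\le\sum_{m\ge0}\big(\mathbb E(X_m^*)^8\big)^{1/8}\,\mathbb P(M=m)^{7/8}\le C\kappa\Gamma\sum_{m\ge0}2^{-m/6}.$$

Together with (2), this proves the theorem. $\square$

*Proof of Theorem 2.* The projection multiplies the displacement from $\theta^{(0)}$ by a factor in $[0,1]$. Hence $\theta^{(T)}=\theta^{(0)}-\sum_tc_tg_t$ with

$$0\le c_t\le a_t:=\eta_t\prod_{t<s\le T}(1-\eta_s\lambda).$$

We have $\sum_ta_t\le\sum_t\eta_t$, and by telescoping $\lambda\sum_ta_t=1-\prod_s(1-\eta_s\lambda)\le1$. Thus $G\sum_ta_t\le D_\lambda$. With $P_t=N(\theta^{(0)},\sigma^2I_p)$ we have $K_t\le r^2/(2\sigma^2)$. Assumption 1 gives $\mathbb E\|g_{t,k}\|^4\le G^4$, so Theorem 4 applies. $\square$

### A.3 Generalization with high probability

*Proof of Theorem 5.* Use the construction, the process $X$ and the vectors $e_{q,j,u}$ from the proof of Theorem 4, with $P_t=N(\theta^{(0)},\sigma^2I_p)$. Put $\delta_t=\delta/(16t^2)$, so that $\sum_t\delta_t\le\delta/9$.

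*The indices.* Let $f_t=dQ_t/dP_t$ and $\varrho_t=\|\theta^{(t-1)}-\theta^{(0)}\|/\sigma$. Given the past, $\log f_t(w_t)$ has law $N(\varrho_t^2/2,\varrho_t^2)$. It is therefore at most $\varrho_t^2+\log(1/\delta_t)$ except with probability $\delta_t$. By Lemma 1 and Markov's inequality, $N_t\le(1+f_t(w_t))^2/\delta_t$ except with probability $\delta_t$. Outside an event of probability $2\delta/9$, we obtain

$$\log N_t\le2\varrho_t^2+C\log(nt/\delta)\qquad\text{for all }t.\tag{4}$$

*The reachable set.* Let $V$ be the convex hull of all vectors $\pm e_{(t,k),j,u}/\sqrt{\log(ntj/\delta)}$. Then $\mathrm{rad}(V)\le1/\sqrt{\log(n/\delta)}$. For $s\ge2$,

$$\mathbb P_Z\Big(\sup_{v\in V}\langle v,Z\rangle>s\Big)\le4b\sum_{t,j}(2ntj)^{-s^2/2}\le C\,2^{-s^2/2}.$$

So $\mathrm{width}(V)\le C$. The coefficient of $g_t$ in $\theta^{(T)}-\theta^{(0)}$ is at most $\eta_t$ in absolute value. Hence (4) implies $\theta^{(T)}-\theta^{(0)}\in C_0B_TV$ for all $T$, where $C_0$ is an absolute constant.

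Apply Lemma 2, given $\mathcal G$, to the sets $2^m(r/n)V$ for $0\le m\le\lceil2\log_2n\rceil$, with $u^2=C\log(n/\delta)$. Except with probability $\delta/2$, the supremum of $|X|$ over each of these sets is at most $C\kappa2^mr/n$. If $C_0B_T\le rn$, take the least $m$ with $2^mr/n\ge C_0B_T$ to get

$$|X(\theta^{(T)}-\theta^{(0)})|\le C\kappa\,(B_T+r/n).$$

If $C_0B_T>rn$, the same inequality follows from $|X|\le2Lr$.

*Removing the second sample.* Given the run, $S'$ is an i.i.d. sample, and $|\bar h(v,z)|\le L\|v\|$. Take $v=\theta^{(T)}-\theta^{(0)}$. By Hoeffding's inequality, except with probability $\delta_T$, the average of $\bar h(v,\cdot)$ over $S'$ differs from its mean by at most

$$L\|v\|\sqrt{2\log(2/\delta_T)/n}\le CLB_T/\sqrt n.$$

A union bound over $T$ finishes the proof. The total failure probability is at most $\delta/3+\delta/2$. $\square$

### A.4 The lower bound

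*Proof of Theorem 3.* We take $\theta^{(0)}=0$. Let $d\le n^2$ be an odd integer, to be chosen in Step 2. Put

$$J=\lceil\log_2d\rceil,\qquad p=d(J+1),\qquad\alpha=1/500.$$

Note that $J+1\le5\log n\le5\Lambda$. Coordinates are indexed by a layer $\ell\in\{0,\dots,J\}$ and a position $j\in[d]$.

**Step 1: a layered code.** There are permutations $\pi_1,\dots,\pi_8$ of $[d]$ such that every nonempty $A\subset[d]$ with $|A|\le\alpha d$ satisfies $|\bigcup_m\pi_m^{-1}(A)|>5|A|$. Indeed, for independent uniform permutations the probability of failure is at most

$$\sum_{1\le k\le\alpha d}\binom dk\binom d{5k}\Big(\frac{5k}d\Big)^{8k}\le\sum_{k\ge1}(125e^6\alpha^2)^k<1.$$

There are $8|A|$ pairs $(j,m)$ with $\pi_m(j)\in A$, and they involve more than $5|A|$ positions $j$. So at least $2|A|$ positions occur in exactly one pair.

For $s\in\{\pm1\}^d$, define the codeword $c(s)\in\{\pm1\}^p$ by

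$$c_{0j}(s)=s_j,\qquad c_{\ell j}(s)=\prod_{m=1}^8c_{\ell-1,\pi_m(j)}(s).$$

For $s\ne s'$, the number of differing positions at least doubles from one layer to the next, as long as it is at most $\alpha d$. Since $2^J\ge d$, the codewords $c(s)$ and $c(s')$ differ in more than $\alpha d$ coordinates.

**Step 2: the loss.** Let $\mathrm{Hub}(t)=t^2/2$ for $|t|\le1$, and $\mathrm{Hub}(t)=|t|-1/2$ otherwise. Fix three smooth functions whose derivatives have compact support:

- $\chi$ is odd and nondecreasing, equals $0$ on $[-1,1]$, equals $1$ on $[2,\infty)$, and has $\chi'\le2$;
- $\zeta$ is odd and nondecreasing, with $\zeta(t)=t$ on $[-10,10]$;
- $\psi(t)=t$ on $[-1,1]$, $|\psi'|\le1$, and $\psi$ vanishes outside $(-4,4)$.

Put $\chi_+=\max\{\chi,0\}$, which is also smooth. The label $y$ is uniform on $[-1,1]^d$. For $v\in\mathbb R^p$, define

$$\varphi_s(y)=1\Big\{\sum_js_j\,\mathrm{sign}(y_j)>0\Big\},\qquad E_s(v)=\sum_{\ell,j}\big[1-\chi_+(c_{\ell j}(s)v_{\ell j})\big].$$

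Let $\Psi=\Psi_1+\Psi_2+\Psi_3$, where

$$\Psi_1(v,y)=\sum_j\Big[\mathrm{Hub}(v_{0j})+\frac{y_j}8\psi(v_{0j})\Big],$$

$$\Psi_2(v)=\sum_{\ell\ge1}\sum_j\zeta(v_{\ell j})\prod_{m=1}^8\chi(v_{\ell-1,\pi_m(j)}),$$

$$\Psi_3(v,y)=d\sum_{s\in\{\pm1\}^d}\varphi_s(y)\Big[1-\chi\Big(\frac{6E_s(v)}{\alpha d}\Big)\Big].$$

By Step 1, $E_s+E_{s'}>\alpha d$ whenever $s\ne s'$. The summands of $\Psi_3$ are thus supported on the disjoint closed sets $\{E_s\le\alpha d/3\}$. In $\Psi_2$, each coordinate occurs in at most nine factors. Hence there is an absolute constant $M$ such that $\sum_{i=1}^3|\partial\Psi_i/\partial v_{\ell j}|\le M$ everywhere.

The Hessian of $\Psi_1+\Psi_2$, where it exists, has bounded entries and a bounded number of nonzero entries in each row. The Hessian of $\Psi_3$ is a bounded diagonal matrix plus a rank-one matrix of norm $O(p/d)$. So $\nabla\Psi$ is $C\Lambda$-Lipschitz.

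Set $\gamma=200\Lambda/T\le1$ and $a=D/(200M\Lambda\sqrt p)$. The loss is

$$h(\theta,(x,y))=-\frac{Ga}{M\sqrt p}\,\Psi(\theta/a,y).$$

It is $G$-Lipschitz, and its gradient is $(C\Lambda^2G/D)$-Lipschitz. Because $r\ge D$, the projection never acts. In the variable $v=\theta/a$, with $\nu=\sigma/a$, the algorithm reads

$$v(t)=v(t-1)+\frac\gamma b\sum_{k=1}^b\nabla\Psi\big(v(t-1)+\nu Z_t,\ y_{i_{t,k}}\big).$$

Choose $d$ to be the largest odd integer not exceeding $\min\{n^2,\,D^2/(C_1\sigma^2\Lambda^4)\}$, for a large absolute constant $C_1$. The assumption on $\sigma$ makes this minimum at least $1$, and $d$ is at least one third of it. For $C_1$ large enough,

$$\nu\le\frac{200M\Lambda\sigma\sqrt{5\Lambda d}}{D}\le\frac1{1024\sqrt\Lambda}.\tag{5}$$

**Step 3: the dynamics.** Let $\bar y_t$ be the mean label in batch $t$. Near zero, layer $0$ follows the linear recursion

$$\widehat v_j(t)=(1+\gamma)\widehat v_j(t-1)+\gamma\big(\nu Z_{t,0j}+\bar y_{t,j}/8\big),\qquad\widehat v_j(0)=0.$$

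Put $t_1=\lfloor T/2\rfloor$ and $\beta_t=\gamma(1+\gamma)^{-t}$. Then $\widehat v_j(t_1)=(1+\gamma)^{t_1}\xi_j$, where

$$\xi_j=\sum_{t\le t_1}\beta_t\big(\nu Z_{t,0j}+\bar y_{t,j}/8\big).$$

We have $(1+\gamma)^{t_1}\ge2^{\gamma t_1}\ge(nT)^8$. Also $B:=\sum_{t\le t_1}\beta_t\in[1/2,1]$ and $\sum_{t\le t_1}\beta_t^2\le\gamma$.

From now on, $s_j=\mathrm{sign}(\xi_j)$. Let $\mathcal A$ be the event that all coordinates of all $\nu Z_t$ are at most $1/256$ in absolute value, and that $|\xi_j|\ge(nT)^{-8}$ for all $j$.

*Claim.* On $\mathcal A$, every aligned coordinate $u_{\ell j}(t):=c_{\ell j}(s)v_{\ell j}(t)$ satisfies $u_{\ell j}(T)\ge4$.

Let $\tau_j$ be the first time at which $|\widehat v_j|\ge1/2$. On $\mathcal A$ we have $\tau_j\le t_1$. After that time $\widehat v_j$ moves away from zero, because $1/2>1/256+1/8$. Its sign at time $\tau_j$ is therefore $s_j$. We prove the following by induction on $t$:

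1. $v_{0j}(t)=\widehat v_j(t)$ for $t\le\tau_j$, and $u_{0j}(t)\ge1/2$ for $t\ge\tau_j$;
2. $u_{\ell j}(t)\ge0$ for $\ell\ge1$.

Assume both statements at time $t$. Let $\tilde u$ denote the aligned coordinates of the noisy point used in the next step. Every coordinate of $\tilde u$ exceeds $-1$, so $\chi$ takes values in $[0,1]$ on them. For $\ell\ge1$ we also have $\zeta(\tilde u_{\ell j})\ge-1/256$. By oddness and the definition of $c(s)$, the function $\Psi_2$ has the same formula in $u$ as in $v$.

Call the increment of $u_{\ell j}$, divided by $\gamma$, its drift. Split it into two parts. The *direct part* comes from $\Psi_1$ or from the factor $\zeta(u_{\ell j})$. The *remainder* comes from the terms in which $u_{\ell j}$ enters through $\chi$ or $\chi_+$.

The remainder vanishes unless $\tilde u_{\ell j}\in(1,2)$. In that case $\Psi_2$ contributes at least $-8\cdot2/256=-1/16$. The contribution of $\Psi_3$ is nonnegative, because increasing a positive $u_{\ell j}$ cannot increase any $E_{s'}$. There are now three cases.

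- If $\ell=0$ and $t<\tau_j$, then $|\tilde u_{0j}|<1$. The coordinate follows the linear recursion.
- If $\ell=0$ and $t\ge\tau_j$, the drift is at least $\frac12-\frac1{256}-\frac18-\frac1{16}\ge\frac14$.
- If $\ell\ge1$, the direct part is $\zeta'(\tilde u_{\ell j})\prod_m\chi(\tilde u_{\ell-1,\pi_m(j)})\ge0$. The coordinate can decrease only when it exceeds $1-1/256$, and then by at most $1/16$.

This completes the induction. It also shows that a coordinate with $u_{\ell j}\ge3$ never decreases.

All of layer $0$ reaches $4$ within $\lceil16/\gamma\rceil$ steps after $t_1$. Once all of layer $\ell-1$ has reached $4$, each coordinate of layer $\ell$ has drift at least $15/16$ until it reaches $4$. The number of steps needed after $t_1$ is therefore at most $17(J+1)/\gamma\le T/2$. This proves the claim.

On $\mathcal A$ we now have $\psi(v_{0j}(T))=0$ for all $j$, and $E_s(v(T))=0$. Consequently,

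$$h(\theta^{(T)},(x,y))=(\text{a term free of }y)-A_0\,\varphi_s(y),\qquad A_0:=\frac{Gad}{M\sqrt p}\ge\frac{cGD}{\Lambda^2}.\tag{6}$$

At any $\theta$, the $y$-dependent part of $h$ is at most $2A_0$ in absolute value.

We will also use an elementary fact about majorities. If $d$ i.i.d. signs have mean $\mu\ge0$, then

$$\mathbb P(\text{their sum is positive})-\tfrac12\ge c\min\{1,\mu\sqrt d\}.\tag{7}$$

Indeed, the left side vanishes at $\mu=0$. Its derivative in $\mu$ is $d\binom{d-1}{(d-1)/2}2^{-d}(1-\mu^2)^{(d-1)/2}$. This is nonnegative, and it is at least $c\sqrt d$ for $\mu\le1/(2\sqrt d)$.

**Step 4: proof of (a).** Let $m_{t,i}$ be the multiplicity of example $i$ in batch $t$, and put $\rho_i=\sum_{t\le t_1}\beta_tm_{t,i}/b$. Given the batches,

$$\xi_j=\frac18\sum_{i=1}^n\rho_iy_{ij}+\nu\sum_{t\le t_1}\beta_tZ_{t,0j}.$$

Some $\rho_i$ is at least $1/(2n)$, so $\xi_j$ has conditional density at most $8n$. By (5) and a union bound,

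$$\mathbb P(\mathcal A^c)\le2pTe^{-8\Lambda}+16nd(nT)^{-8}\le C(nT)^{-5}.$$

Fix $i$. Given the batches, the signs $s_j\,\mathrm{sign}(y_{ij})$ are i.i.d. in $j$. Let $\xi_j'=\xi_j-\rho_iy_{ij}/8$, which is independent of $y_{ij}$ and symmetric. The common mean of these signs is

$$\mu_i=\mathbb P\big(|\xi_j'|<\rho_i|y_{ij}|/8\big)\ge0.$$

The variable $\xi_j'$ is a sum of independent centered uniform and Gaussian variables, so it is symmetric and unimodal. Its variance is at most $\|\rho\|^2+\gamma$. The function $t\mapsto\mathbb P(|\xi_j'|\le t)$ is therefore concave, and by Chebyshev's inequality it is at least $3/4$ at $t=2\sqrt{\|\rho\|^2+\gamma}$. Since $|y_{ij}|>1/2$ with probability $1/2$,

$$\mu_i\ge c\,\rho_i\big/\sqrt{\|\rho\|^2+\gamma}.$$

For GD, $\rho_i=B/n$. For SGD, $\mathbb E\rho_i=B/n$, and the condition on $bT$ gives $\mathrm{Var}(\rho_i)\le\gamma/(bn)\le1/(64n^2)$. In particular $\mathbb E\|\rho\|^2\le2/n$. In both cases, Chebyshev's and Markov's inequalities show that $\rho_i\ge1/(4n)$ and $\|\rho\|^2\le8/n$ hold together with probability at least $1/2$. On this event,

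$$\mu_i\ge\frac cn\sqrt{\min\{n,T/\Lambda\}}.$$

For a fresh label, $\varphi_s$ has mean $1/2$, because $d$ is odd. By (6) and (7),

$$\mathbb E\,\mathcal E_{gen}(\theta^{(T)})\ge\frac{A_0}n\sum_{i=1}^n\Big(\mathbb E\varphi_s(y_i)-\frac12\Big)-CA_0\,\mathbb P(\mathcal A^c)\ge cA_0\min\Big\{1,\frac{\sqrt{d\min\{n,T/\Lambda\}}}n\Big\}.$$

The error term was absorbed because the last minimum is at least $1/n$. If $d\ge n^2/3$, that minimum is at least a constant. Otherwise $\sqrt d\ge cD/(\sigma\Lambda^2)$. This proves (a).

**Step 5: proof of (b).** Let $S_\pm$ have first label $\pm(1,\dots,1)$ and all other labels $0$. Under GD on $S_\pm$, the $\xi_j$ are i.i.d. Gaussian with mean $\pm B/(8n)$ and variance at most $\gamma$, possibly zero.

A nondegenerate Gaussian with mean $m\ne0$ has density at most $1/|m|$ on $[-|m|/2,|m|/2]$, whatever its variance. So again $\mathbb P(\mathcal A^c)\le C(nT)^{-5}$. The signs $s_j$ have mean $\pm\mu$, where $\mu\ge c\min\{1,1/(n\sqrt\gamma)\}$.

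Consider the function

$$F(\theta)=\frac{Ga}{M\sqrt p}\,\Psi_3\big(\theta/a,(1,\dots,1)\big).$$

It is $G$-Lipschitz and takes values in $[0,A_0]$. On $\mathcal A$, we have $F(\theta^{(T)})=A_0\,1\{\sum_js_j>0\}$. By (7), every coupling of the two runs satisfies

$$G\,\mathbb E\|\theta_+^{(T)}-\theta_-^{(T)}\|\ge\mathbb EF(\theta_+^{(T)})-\mathbb EF(\theta_-^{(T)})\ge cA_0\min\Big\{1,\frac{\sqrt{dT/\Lambda}}n\Big\},$$

where the contribution of $\mathcal A^c$ is absorbed as before. The choice of $d$ now gives (b). $\square$

### A.5 Neural networks

*Proof of Theorem 6.* Write $A_\ell=W_\ell/\sqrt m$, so that $f_\theta(x)=\sqrt m\,A_H\phi(A_{H-1}\cdots\phi(A_1x))$. On $\Theta$ we have $\|A_\ell\|_{op}\le4$. Changing one layer at a time gives, for $\|x\|\le1$ and $\theta,\theta'\in\Theta$,

$$\|f_\theta(x)-f_{\theta'}(x)\|\le4^{H-1}\sum_\ell\|W_\ell-W_\ell'\|_F\le\sqrt H\,4^{H-1}\|\theta-\theta'\|.$$

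Taking a supremum over inputs preserves the Lipschitz constant, so we may take $L=\sqrt H\,4^{H-1}$.

The backpropagated gradient for $W_\ell$ is the outer product of a backward vector and a forward vector. Its Frobenius norm is at most $\prod_{\ell'\ne\ell}\|A_{\ell'}\|_{op}$ for every input in the unit ball, and hence for every attack. We may therefore take

$$\bar G^2=\sum_\ell\prod_{\ell'\ne\ell}\|A_{\ell'}\|_{op}^2.$$

A standard Gaussian matrix $Z$ with at most $m$ rows and $m$ columns satisfies $\mathbb P(\|Z\|_{op}>2\sqrt m+s)\le e^{-s^2/2}$ for $s\ge0$ (Davidson and Szarek, 2001). It follows that $(\mathbb E\|Z\|_{op}^4)^{1/4}\le4\sqrt m$. At a noisy copy of any $\theta\in\Theta$, the norms $\|A_\ell\|_{op}$ are thus independent, with fourth moments at most $8^4$. Minkowski's inequality gives $(\mathbb E\bar G^4)^{1/2}\le H\,8^{2(H-1)}$.

Assumption 1 therefore holds with $G=\sqrt H\,8^{H-1}$, and Theorems 1 and 2 give the two bounds. $\square$
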